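# Detectability of communities in sparse scale-free networks by semidefinite modularity maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the semidefinite relaxation of modularity detects two equal planted groups in a sparse network with prescribed degrees. The degree distribution is fixed, its mean is finite, and its minimum $k_*$ is at least an absolute constant. Edges are internal or external at random, and detection is measured by a degree-weighted overlap. We prove that there is a sharp threshold for $(c_{in}-c_{out})/(c_{in}+c_{out})$ and characterize it exactly. It equals $\langle k\rangle/\langle k^{3/2}\rangle$ up to a factor $1+O(1/k_*)$, and it vanishes if and only if $\langle k^{3/2}\rangle=\infty$. For power laws in this class, arbitrarily weak communities are therefore detected precisely when $\gamma\le 5/2$. Every non-constant degree distribution in the class has a strictly lower threshold than the regular-graph value $(\langle k\rangle-1)^{-1/2}$.

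---

Modularity maximization [1] can miss communities that are present in a network. In the block model with Poisson degrees, two groups become undetectable once the mean internal and external degrees satisfy $c_{in}-c_{out}<\sqrt{c_{in}+c_{out}}$ [2,3]. Radicchi [4] asked how this limit depends on the degree distribution. From an ansatz for the leading eigenvector of the modularity matrix, he predicted that heterogeneity helps, and that the limit disappears for power laws with exponent $\gamma<2.5$. He also suggested that this should hold for other ways of maximizing modularity.

At fixed mean degree, leading eigenvectors can localize on hubs [5]. A standard polynomial-time method that prevents localization is the semidefinite relaxation of modularity [6]. For heterogeneous degrees, Chen, Li and Xu gave sufficient conditions for a variant of it to succeed [7]. For Poisson degrees of mean $d$, Montanari and Sen showed that the analogous relaxation approaches the optimal threshold as $d\to\infty$ [8]. Fan and Montanari bounded its value and threshold at finite $d$ [9], and Ref. [10] gives an approximate cavity calculation. Non-backtracking and Bethe Hessian methods have sharp thresholds for light-tailed degrees [11–13], but they do not maximize modularity.

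Here we find the exact threshold of the semidefinite relaxation at fixed mean degree. We assume a large enough minimum degree, and nothing about the tail beyond a finite mean. Both predictions of Ref. [4] turn out to be true for this method.

&nbsp;

Fix a degree distribution $p$ with finite mean $\langle k\rangle$ and minimum $k_*$, and fix $0<\varepsilon<1$. The $n$ nodes form two equal groups, labeled $\sigma_i=\pm1$. Both groups have the same degree sequence. Its entries lie in the support of $p$, and its empirical distribution and mean converge to $p$ and $\langle k\rangle$.

In each group, the same number of half-edges is chosen uniformly and declared external, their fraction tending to $(1-\varepsilon)/2$. External half-edges are matched uniformly across the groups. The others, even in number, are matched uniformly within each group. Loops and multiple edges are kept. Thus $\varepsilon=(c_{in}-c_{out})/(c_{in}+c_{out})$ in the limit.

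Let $A$ be the adjacency matrix, $M=\sum_i k_i$, and $Q=A-kk^T/M$. The relaxation and the overlap are

$$
V_n=\frac1n\max\{\langle Q,X\rangle: X\succeq0,\ X_{ii}=1\},\qquad
\Omega(X)=\frac1{M^2}\sum_{i,j}k_ik_j\sigma_i\sigma_jX_{ij}. \tag{1}
$$

A sequence of feasible matrices is *near-optimal* if $\langle Q,X\rangle/n-V_n\to0$ in probability. A positive overlap gives an informative partition. Indeed, random-hyperplane rounding of $X$ produces labels $x_i=\pm1$ with $\mathbb E(M^{-1}\sum_ik_i\sigma_ix_i)^2\ge(2/\pi)\Omega(X)$ [14].

To describe the threshold, attach a number $\chi_i$ to each node, and for neighbors $i,j$ put

$$
u_{ij}=\frac{2}{1+\sqrt{1+4\chi_i\chi_j}},\quad
t_{ij}=u_{ij}\sqrt{\chi_i\chi_j},\quad
g_{ji}=u_{ij}\chi_j,\quad
\Theta_{ji}=u_{ij}\frac{1-g_{ji}^2}{1+t_{ij}^2}. \tag{2}
$$

When $k_*$ is large enough, the equations

$$
\chi_i^2\sum_{j\sim i}\Theta_{ji}=1 \tag{3}
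$$

have a unique solution with $0<\sqrt{k_i}\,\chi_i\le3/2$. We use this solution throughout and set

$$
D_i=\frac1{\chi_i}+\sum_{j\sim i}g_{ji}. \tag{4}
$$

By the usual exploration argument [15], the network converges locally in probability to a random tree. Its root $o$ has degree law $p$. The other degrees are independent with law $\hat p(k)=kp(k)/\langle k\rangle$. The root label is uniform, and the edge signs $\sigma_i\sigma_j$ are independent with mean $\varepsilon$. On this tree define

$$
S(z)=\frac1{\langle k\rangle}\,\mathbb E\sum_v z^{d(o,v)}\,k_o\sqrt{\chi_o}\;k_v\sqrt{\chi_v}\prod_{e\in[o,v]}t_e . \tag{5}
$$

Let $\varepsilon_c$ be the radius of convergence of $S$, taken to be zero if a coefficient is infinite. It depends only on $p$.

**Theorem.** *There are absolute constants $k_0$ and $C$ such that the following holds whenever $k_*\ge k_0$ and $\langle k\rangle<\infty$.*

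*(a) If $\varepsilon<\varepsilon_c$, then $V_n\to\mathbb ED_o$ and every near-optimal sequence has $\Omega\to0$, both in probability. If $\varepsilon>\varepsilon_c$, there is $\delta>0$ such that $V_n\ge\mathbb ED_o+\delta$ and every near-optimal sequence has $\Omega\ge\delta$, both with probability tending to one.*

*(b) $\varepsilon_c=0$ if and only if $\langle k^{3/2}\rangle=\infty$. Otherwise*

$$
\Big|\,\varepsilon_c\,\frac{\langle k^{3/2}\rangle}{\langle k\rangle}-1\Big|\le\frac C{k_*}. \tag{6}
$$

*(c) With $h=\big\langle(\sqrt k-\sqrt{\langle k\rangle})^2\big\rangle$,*

$$
\sqrt{\frac{\langle k\rangle}{\langle k(k-1)\rangle}}\ \le\ \varepsilon_c\ \le\ \frac{e^{-h/(8\langle k\rangle)}}{\sqrt{\langle k\rangle-1}}. \tag{7}
$$

The proof is in the Supplemental Material. The exponent $3/2$ has a simple interpretation. The constraint $X_{ii}=1$ sets the response of a node of degree $k$ at $\chi\approx k^{-1/2}$. The node receives the signal through $k$ edges and passes it on through $k$ edges, so it contributes $k^2\chi\approx k^{3/2}$. This mechanism differs from that of Ref. [4], where $5/2$ comes from comparing $\langle k^2\rangle/\langle k\rangle$ with the square root of the largest degree.

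We prove (a) with matching primal and dual solutions. Using a Bethe Hessian as the dual solution, and square roots of path probabilities as the primal one, is due to Fan and Montanari [9]. Equation (3) selects the weights for which the two bounds meet. The parametrization (2) of Green functions on trees is classical [16], as is the relation between weighted Bethe Hessians and non-backtracking walks [17]. We condition on neighborhood colors as in Bordenave and Caputo [18]. Our edge-by-edge control of an inverse matrix is inspired by the barrier method of Ref. [19].

&nbsp;

*Regular graphs.* If every degree equals $k\ge k_0$, Eq. (3) gives $t=1/\sqrt{k-1}$ and $D=2\sqrt{k-1}$. Both bounds in Eq. (7) equal $1/\sqrt{k-1}$. Every other distribution has $h>0$, so its threshold is strictly below $(\langle k\rangle-1)^{-1/2}$. In our model the internal degree of a node is random, whereas the regular and LFR examples of Ref. [4] prescribe it.

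*Poissonian networks.* For Poisson degrees of large mean $d$, conditioned to be at least $k_0$, Eq. (7) places the threshold at $c_{in}-c_{out}=\sqrt d\,(1+O(1/d))$. This is consistent with Refs. [3,10].

*Scale-free networks.* Let $p(k)\propto k^{-\gamma}$ for $k\ge k_*\ge k_0$. Part (b) gives

$$
\varepsilon_c=0\quad(2<\gamma\le\tfrac52),\qquad
\varepsilon_c=\frac{\gamma-5/2}{(\gamma-2)\sqrt{k_*}}\,\big(1+O(1/k_*)\big)\quad(\tfrac52<\gamma\le4), \tag{8}
$$

and $\varepsilon_c>0$ for every $\gamma>5/2$. No degree cutoff or large-degree limit is involved. The left side of Eq. (7) is the Kesten–Stigum value, which vanishes for all $\gamma\le3$. For $5/2<\gamma\le3$, the relaxation therefore keeps a positive threshold although the Kesten–Stigum value is zero.

&nbsp;

In conclusion, detection by semidefinite modularity maximization in this model is governed by the moment $\langle k^{3/2}\rangle$. Heterogeneity always improves on the regular-graph threshold, and it removes the threshold exactly when this moment diverges. We have not computed $k_0$ or treated the point $\varepsilon=\varepsilon_c$. The theorem makes no claim about the leading eigenvector of $Q$ or about the discrete optimum of modularity.

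---

# Supplemental Material

The absolute constant $k_0$ is taken large enough for all the estimates below. Sums over $j\sim i$ run over half-edges, and paths are non-backtracking. We write $\hat{\mathbb E}$ for the expectation on the tree seen from a half-edge, so that $\mathbb E\sum_{j\sim o}f(o,j)=\langle k\rangle\hat{\mathbb E}f$. Under $\hat{\mathbb E}$, the two sides of the edge are independent and identically distributed. Given a cutoff $K$, a *hub* is a node of degree larger than $K$.

## Local weights

Equation (2) implies $u=1-t^2$, $t^2=g_{ij}g_{ji}$ and $1/g_{ji}=1/\chi_j+g_{ij}$. Apply $\partial_{\chi_i}+\partial_{\chi_j}$ to the last identity and to its mirror image. Solving the two linear equations gives

$$
\Theta_{ji}=(\partial_{\chi_i}+\partial_{\chi_j})\,g_{ji}=u_{ij}^2-g_{ji}^2\Theta_{ij}. \tag{S1}
$$

Also $t/(1-t^2)=\sqrt{\chi_i\chi_j}$, so for small $t$

$$
\tfrac12\le \frac{d\log t}{d\log\sqrt{\chi_i\chi_j}}\le1. \tag{S2}
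$$

We solve Eq. (3) with some complex parameters that will be needed later. Put $w_i=\sqrt{k_i}\chi_i$ and consider the map

$$
w_i\longmapsto\Big[1+\frac1{k_i}\sum_{j\sim i}\zeta_{ji}(\Theta_{ji}-1)\Big]^{-1/2}. \tag{S3}
$$

At each node $i$ we require $\zeta_{ji}=1$ for all but at most two $j$. For those two we allow $|\zeta_{ji}|\le\max(k_i,\sqrt{k_ik_j})$. The case $\zeta\equiv1$ is Eq. (3).

**Lemma 1.** *On any graph with degrees at least $k_*\ge k_0$, the map (S3) is a $\frac12$-contraction of the ball $\|w\|_\infty\le3/2$. Its iterates from $w\equiv1$ and its fixed point are analytic in the parameters and satisfy $w_i=1+O(1/k_*)$.*

*Proof.* Near the origin $\Theta_{ji}$ is analytic, and $|\Theta_{ji}-1|\le C|\chi_j|(|\chi_i|+|\chi_j|)$. For $\|w\|_\infty\le2$ this is at most $C(k_j^{-1}+(k_ik_j)^{-1/2})$. The bracket in (S3) is therefore $1+O(1/k_*)$. Cauchy's estimate gives a Lipschitz constant $O(1/k_*)$ on the smaller ball. The iterates are analytic and converge uniformly. ∎

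Define $\chi^{K,r}$ by iterating $r$ times while holding $\chi=0$ at hubs. Off the hubs, the same bound and analyticity hold. Setting $\chi_j$ to zero at a hub changes $\Theta_{ji}$ by $O(K^{-1/2})$. Hence, for $\zeta\equiv1$,

$$
\chi_i^{K,r}/\chi_i=1+O(2^{-r}+K^{-1/2})\qquad(k_i\le K). \tag{S4}
$$

By Lemma 1, $0<D_i\le k_i$, and $D_i/k_i$ is a uniform limit of local functions. The degrees are uniformly integrable, so $n^{-1}\sum_iD_i\to\mathbb ED_o$ in probability.

Equations (3) and (S1) give

$$
\Theta_{ji}=g_{ji}^2\sum_{l\sim j,\ l\ne i}\Theta_{lj}. \tag{S5}
$$

Give a path $i_0,\dots,i_\ell$, with $\ell\ge1$, the weight

$$
\pi=\chi_{i_0}^2\,g_{i_1i_0}^2\cdots g_{i_{\ell-1}i_{\ell-2}}^2\,\Theta_{i_\ell i_{\ell-1}} .
$$

By Eqs. (3) and (S5), these weights sum to one over the paths of length $\ell$ from $i_0$. Since $g_{ji}^2=t_{ij}^2\chi_j/\chi_i$, we have $\pi\ge(\chi_{i_0}/2\chi_{i_\ell})\prod t_e^2\ge\chi_{i_0}\prod t_e^2$. Thus, on every graph with degrees at least $k_0$,

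$$
\sum_{\text{paths of length }\ell\text{ from }i}\ \prod_et_e^2\le2\sqrt{k_i}. \tag{S6}
$$

## The path series

Take $K$ large enough that $\hat p(k\le K)\ge1/2$. Let $S^K$ be the series (5) restricted to paths without hubs. Let $S^{K,r}$ be the series formed with $\chi^{K,r}$. Put

$$
\Lambda=\hat{\mathbb E}[k^{1/2};k\le K]\ge\tfrac12\sqrt{k_*},\qquad \beta=\hat{\mathbb E}[k^{-1/2};k\le K]\le k_*^{-1/2}.
$$

**Lemma 2.** *Let $S'$ be $S^K$ or $S^{K,r}$. If $\langle k^{3/2}\rangle<\infty$, we also allow $S'=S$, with $K=\infty$. Then $S'$ extends meromorphically to $|z|<2$. It has exactly one pole in $[0,1]$, at*

$$
z_*=\big(1+O(1/k_*)\big)/\Lambda ,
$$

*and $z_*$ is its radius of convergence. Moreover, $1+zS'(z)<0$ for $z_*<z\le1$.*

*Proof.* Take a path $1,\dots,m$ with independent degrees of law $\hat p$, and attach independent branches of the tree to all its other half-edges. Expectations below include the indicator that the path has no hub. For $m\ge2$, the coefficient of $z^{m-1}$ in $S'$ is the expectation of

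$$
W_m=(k_1-1+\zeta_0)(k_m-1+\zeta_m)\prod_{1<a<m}(k_a-1)\prod_{a=1}^m\chi_a\prod_{a=1}^{m-1}(1-\zeta_at_{a,a+1}^2)
$$

at $\zeta_0=\dots=\zeta_m=1$. For $m=1$ the same holds with $W_1=(k_1-1+\zeta_0+\zeta_1-\zeta_0\zeta_1)\chi_1$.

We let $\chi$ depend on these parameters through (S3). For $1\le a<m$, the parameter $\zeta_a$ acts on the edge $(a,a+1)$ in both directions. The parameter $\zeta_0$ acts on one off-path half-edge in the equation of node $1$. The parameter $\zeta_m$ acts on another in the equation of node $m$.

Setting $\zeta_a=0$ on a path edge decouples the two sides. Then $W_m$ factorizes into two independent weights of the same form, each with end parameter $0$ at the cut.

For $m\ge2$, Lemma 1 shows that $W_m$ is analytic and bounded by $C^m\prod_a\sqrt{k_a}$ on the polydisc

$$
|\zeta_a|\le\sqrt{k_ak_{a+1}}\ \ (1\le a<m),\qquad|\zeta_0|\le k_1,\qquad|\zeta_m|\le k_m .
$$

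Let $\Delta_a$ denote the value at $\zeta_a=1$ minus the value at $\zeta_a=0$. By the Schwarz lemma, applying $\Delta_a$ multiplies the bound by at most two over the radius. Hence

$$
|\Delta_1\cdots\Delta_{m-1}W_m|\le C^m\prod_{1<a<m}k_a^{-1/2}. \tag{S7}
$$

A further difference $\Delta_0$ gains a factor $2/k_1$.

For $(\zeta_0,\zeta_m)=(x,y)\in\{0,1\}^2$ define

$$
I_{xy}(z)=\sum_{m\ge1}z^{m-1}\,\mathbb E\,\Delta_1\cdots\Delta_{m-1}W_m .
$$

By symmetry $I_{01}=I_{10}$. By (S7), the coefficient with $m\ge2$ is at most $C^m\beta^{m-2}$. So these series converge for $|z|\le2$, and

$$
I_{xy}(z)=\Lambda\big(1+O(1/k_*)\big)+O(|z|).
$$

We also need $c(z)=I_{11}-2I_{10}+I_{00}$. Its terms with $m\ge2$ contain $\Delta_0$, so they sum to $O(\beta k_*^{-1/2})$. Its term with $m=1$ is

$$
\mathbb E\big[k_1\big(\chi_1(1,1)-2\chi_1(1,0)+\chi_1(0,0)\big)-\chi_1(0,0)\big].
$$

The Schwarz lemma, applied to $w_1-1$, shows that switching one end parameter changes $\chi_1$ by $O(k_1^{-3/2}/k_*)$. Therefore $c(z)=-\beta(1+O(k_*^{-1/2}))<0$ on $[0,1]$.

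On each path edge, write the value at $\zeta_a=1$ as the value at $0$ plus $\Delta_a$. Summing over the positions of the cuts gives, for small $z$,

$$
S'(z)=I_{11}+\frac{zI_{10}^2}{1-zI_{00}}. \tag{S8}
$$

The function $zI_{00}$ has positive derivative on $[0,1]$. It equals one at a single point $z_*$ there, and $z_*$ has the stated size because $\Lambda^{-2}=O(1/k_*)$. Since $I_{10}(z_*)>0$, this point is a pole. The coefficients of $S'$ are nonnegative, so Pringsheim's theorem identifies $z_*$ with the radius of convergence. Finally, (S8) rearranges to

$$
1+zS'(z)=z\,c(z)+\frac{(1+zI_{10}-zI_{00})^2}{1-zI_{00}},
$$

which is negative for $z_*<z\le1$. ∎

We record an extension for finite $K$. Let $\varphi$ and $\psi$ be bounded functions of the degrees within distance $R$ of the first and last path edge, respectively. Repeat the expansion, leaving the first and last $R+2$ edges unexpanded. If there is a cut, $\varphi$ belongs to the first block and $\psi$ to the last. Hence

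$$
\sum_{m\ge2}z^{m-2}\,\mathbb E[\varphi\psi W_m]=R_{\varphi\psi}(z)+\frac{L_\varphi(z)L'_\psi(z)}{1-zI_{00}(z)}, \tag{S9}
$$

where $R_{\varphi\psi}$, $L_\varphi$ and $L'_\psi$ are analytic in $|z|<2$.

*Proof of part (b).* We have $S\ge S^K$ coefficientwise. If $\langle k^{3/2}\rangle=\infty$, then $z_*(S^K)\to0$, so $\varepsilon_c=0$. Otherwise Lemma 2 with $K=\infty$ is Eq. (6). ∎

In both cases,

$$
z_*(S^K)\to\varepsilon_c\qquad(K\to\infty). \tag{S10}
$$

When $\langle k^{3/2}\rangle<\infty$, this follows from dominated convergence in $I_{00}$.

## Comparison with regular graphs

*Proof of part (c).* By Cauchy–Schwarz and (S6), the coefficient of $z^\ell$ in $S^K$ is at most $C_K[\hat{\mathbb E}(k-1)]^{\ell/2}$. Together with (S10), this gives the lower bound.

For the upper bound we may assume $\langle k^{3/2}\rangle<\infty$. Jensen's inequality applied to $\mathbb EW_m$ gives

$$
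\log(1/\varepsilon_c)\ge\hat{\mathbb E}\log(k-1)+\hat{\mathbb E}\log t .
$$

By symmetry $\hat{\mathbb E}\log t=\hat{\mathbb E}\log g$. Take logarithms in (S5) and apply Jensen's inequality to the average over $l$. This gives

$$
2\hat{\mathbb E}\log g\ge-\hat{\mathbb E}\log(k-1)+\hat{\mathbb E}\log\Theta-\log\hat{\mathbb E}\Theta .
$$

Since $\Theta\in[\frac12,1]$, it follows that

$$
2\log(1/\varepsilon_c)\ge\hat{\mathbb E}\log(k-1)-C\,\mathrm{sd}(\Theta)^2,
$$

where $\mathrm{sd}$ is the standard deviation under $\hat{\mathbb E}$.

The function $\Theta$ is Lipschitz, so $\mathrm{sd}(\Theta)\le C\,\mathrm{sd}(\chi)$. Averaging over the half-edges of a node does not increase the standard deviation, so Eq. (3) gives

$$
\mathrm{sd}(\chi)\le2\,\mathrm{sd}(k^{-1/2})+Ck_*^{-1/2}\,\mathrm{sd}(\Theta).
$$

Consequently $\mathrm{sd}(\Theta)^2\le C\,\hat{\mathbb E}(k^{-1/2}-\langle k\rangle^{-1/2})^2=Ch/\langle k\rangle^2$.

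On the other hand, $(k\log(k-1))''\ge\frac12(k\log k)''$ for $k\ge3$. Also $k\log(k/a)-k+a\ge(\sqrt k-\sqrt a)^2$. Expanding about $a=\langle k\rangle$ yields

$$
\hat{\mathbb E}\log(k-1)\ge\log(\langle k\rangle-1)+\frac h{2\langle k\rangle}.
$$

For $k_0\ge4C$, these estimates give Eq. (7). ∎

## Feasible solutions

Let $F$ be a bounded function of a finite neighborhood of the root and of its edge signs. Write $F_j$ for its value when the root is moved to $j$, and set

$$
\mathcal E(F)=\mathbb E\Big[D_oF_o^2-\sum_{j\sim o}\sigma_o\sigma_jF_oF_j\Big].
$$

**Lemma 3.** *For every $\varepsilon$, $V_n\ge\mathbb ED_o-o(1)$ in probability. If $\mathcal E(F)<0$ for some such $F$, then there is $\delta>0$ such that $V_n\ge\mathbb ED_o+\delta$ with probability tending to one.*

*Proof.* Call a node good if its ball of radius $2R$ is a tree with at most $L$ nodes. Take orthonormal vectors indexed by the directed edges. For good $i$ define the unit vector

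$$
v_i=R^{-1/2}\sum_{\ell=1}^R\ \sum_{\text{paths of length }\ell\text{ from }i}\sqrt\pi\;e_{\text{last edge}} .
$$

Give every other node its own unit vector, orthogonal to all the rest.

Let $i$ and $j$ be good neighbors. The paths of a given length from $j$ that avoid $i$ have total weight $1-\chi_j^2\Theta_{ij}$. Prefixing $i$ multiplies their weights by $g_{ij}^2$. Hence $v_i\cdot v_j=(1-1/R)\rho_{ij}$, where

$$
\rho_{ij}=g_{ij}(1-\chi_j^2\Theta_{ij})+g_{ji}(1-\chi_i^2\Theta_{ji})=g_{ji}+\chi_i\Theta_{ji}.
$$

The last equality uses $1-\chi_j^2\Theta_{ij}=\Theta_{ji}/u^2$, which is (S1). By Eq. (3), $\sum_{j\sim i}\rho_{ij}=D_i$.

Now use the Gram matrix $X$ of the unit vectors $\big(\sqrt{1-x^2F_i^2}\,v_i,\ x\sigma_iF_i\big)$, with $x$ small. Then

$$
k^TXk\le L^3n+\sum_ik_i^2+x^2\Big(\sum_ik_i\sigma_iF_i\Big)^2=o(n^2),
$$

because $\max_ik_i=o(n)$ and $\mathbb E[k_o\sigma_oF_o]=0$.

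Let $n$, $L$ and $R$ tend to infinity, in this order. The edges with an endpoint that is not good become negligible, and $\langle Q,X\rangle/n$ tends to

$$
\mathbb E\sum_{j\sim o}\Big[\rho_{oj}\sqrt{(1-x^2F_o^2)(1-x^2F_j^2)}+x^2\sigma_o\sigma_jF_oF_j\Big]
=\mathbb ED_o-x^2\mathcal E(F)+O(x^4).
$$

Take $x=0$ for the first claim and a small $x>0$ for the second. ∎

**Lemma 4.** *If $\varepsilon>\varepsilon_c$, then $\mathcal E(F)<0$ for some such $F$.*

*Proof.* By (S10), choose $K$ and then a small $\delta>0$ with $\varepsilon(1-2\delta\sqrt K)>z_*(S^K)$. Put $\chi^\delta=\max(\chi-\delta,0)$ and $\mathcal V=\{i:\chi_i>\delta\}$. Degrees in $\mathcal V$ are at most $4/\delta^2$. On $\mathcal V$, form $t^\delta$ and $D^\delta$ from $\chi^\delta$ by Eqs. (2) and (4).

For $i\in\mathcal V$, the function $x\mapsto D_i(\chi-x)$ has zero derivative at $0$, by Eqs. (3) and (S1). On $[0,\delta]$ its second derivative is at least $2\chi_i^{-3}-Ck_i/\sqrt{k_*}\ge2$. Replacing a negative value $\chi_j-\delta$ by zero only increases $D_i$. Therefore $D_i^\delta\ge D_i+\delta^2$, and so $D\le\kappa D^\delta$ on $\mathcal V$ for a constant $\kappa<1$.

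Let $T_{ij}=(D_i^\delta D_j^\delta)^{-1/2}$ for neighbors in $\mathcal V$. Write $v^-$ for the parent of $v$. For finitely supported $y$ on the tree,

$$
y^T(D-A)y=\frac{y_o^2}{\chi_o}+\sum_{v\ne o}\frac{(y_v-g_{vv^-}y_{v^-})^2}{g_{vv^-}}\ge0 .
$$

Since the tree is bipartite, $\|T\|\le\kappa$ on $\ell^2(\mathcal V)$.

For $o\in\mathcal V$, the function $y_v=\sqrt{\chi_o^\delta\chi_v^\delta}\prod_{[o,v]}t^\delta$ solves $(D^\delta-A)y=\mathbf 1_o$ on $\mathcal V$. By (S2), $t^\delta\le\sqrt{1-\delta}\,t$. Also $1\le D_i^\delta\chi_i^\delta\le1+k_i$. By (S6), $(D^\delta)^{1/2}y$ is therefore square summable. It follows that

$$
\sum_{m\ge0}(T^m)_{ov}=\sqrt{D_o^\delta D_v^\delta}\;y_v\ \ge\prod_{[o,v]}t^\delta . \tag{S11}
$$

Suppose that $\mathcal E\ge0$ for all bounded local $F$. The operator $(\mathcal TF)_o=\sum_j\sigma_o\sigma_jT_{oj}F_j$ is bounded and self-adjoint on the square-integrable functions of the signed tree supported on $\{o\in\mathcal V\}$. By density, $\mathcal T\preceq\kappa$.

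The moments of $\mathcal T$ in the indicator of this event are $\mathbb E\sum_v\varepsilon^{d(o,v)}(T^m)_{ov}\ge0$. The spectral measure therefore has no mass below $-\kappa$, since such mass would make high odd moments negative. So the moments are summable.

By (S11), $\mathbb E\sum_v\varepsilon^{d(o,v)}\prod t^\delta<\infty$. On paths without hubs, (S2) gives $t^\delta\ge(1-2\delta\sqrt K)t$. Thus $S^K$ converges at $\varepsilon(1-2\delta\sqrt K)$, a contradiction. ∎

## Positivity under a random matching

For $0<s<1/2$ let

$$
q_s(a,b)=\frac{s^2a^2+s^2b^2-2sab}{1-s^2}.
$$

A graph with edge weights $s_e$ has the Bethe Hessian form

$$
H(y)=\sum_iy_i^2+\sum_{e=ij}q_{s_e}(y_i,y_j).
$$

Consider at most $n$ nodes of bounded degree and a fixed finite set of edge colors. Each color has a fixed weight, and equally many tail and head half-edges, at least $cn$ of each. Within each color, tails are matched to heads by an independent uniform bijection.

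Define $\bar H$ from $H$ by replacing the two arguments of each $q_{s_e}$ with the averages of $y$ over the tails and over the heads of that color. This form does not depend on the matching. We identify quadratic forms with symmetric matrices.

**Lemma 5.** *Assume the following, with constants independent of $n$.*

*(i) For every matching and every node, the sum of $\prod s_e^2$ over the paths of length $\ell$ from that node is at most $C_1\lambda^\ell$, where $\lambda<1$.*

*(ii) $\bar H+P\succeq cI$ for a deterministic symmetric matrix $P$ with entries $O(1/n)$.*

*Then for each fixed $C_2$, in probability,*

$$
\inf\{\langle H+P,Y\rangle:Y\succeq0,\ Y_{ii}\le C_2\}\ge-o(n).
$$

*Proof.* Fix $\delta>0$. Constants may depend on $\delta$, except in the final paragraph.

*Revealing the edges.* Reveal the edges one at a time, color by color. Suppose that $N\ge2$ pairs of the current color remain. Choose a remaining tail, at node $i$, and a remaining head, at node $j$, uniformly and independently. Let $\mu$ and $\mu'$ be the conditional means of the basis vectors $e_i$ and $e_j$, and put $f=e_i-\mu$ and $f'=e_j-\mu'$.

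Replacing one averaged term by the revealed edge, and updating the averages, changes the form by exactly

$$
\frac N{N-1}\,q_s(f\cdot y,\ f'\cdot y). \tag{S12}
$$

Thus $H+P$ equals $\bar H+P$ plus all these increments.

Start from $B=\bar H+P$ and add the increments, with two exceptions. Omit the last fraction $\delta$ of each color. Also omit an increment if $i$ and $j$ are within distance $2R+2$ in the graph $\Gamma$ of edges kept so far. Here $R=\lfloor c_1\log n\rfloor$ with $c_1$ small. The second event has probability $O(n^{-1/2})$, even conditionally on either endpoint. All balls of radius $R+1$ in $\Gamma$ are trees.

*The form on a tree.* On a finite rooted tree,

$$
H(y)=y_o^2+\sum_{v\ne o}\frac{(y_v-s_{vv^-}y_{v^-})^2}{1-s_{vv^-}^2}.
$$

So $H^{-1}$ is the covariance of a Gaussian Markov chain with unit variances. It equals $LL^T$, where $0\le L_{va}\le\prod_{[a,v]}s$ if $a$ is $v$ or an ancestor of $v$, and $L_{va}=0$ otherwise.

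The part of $L$ with $d(a,v)=\ell$ has columns with disjoint supports. By (i), its norm is at most $(C_1\lambda^\ell)^{1/2}$. Hence every tree in $\Gamma$ satisfies $H\succeq\eta I$, for a constant $\eta>0$, and $(H^{-1})_{vv}=1$.

*Local estimates.* Let $H_\Gamma$ be the form of $\Gamma$. A kept increment differs from $q_s(y_i,y_j)$ by $O(1/n)$ in rows and columns $i,j$, and by $O(1/n^2)$ elsewhere. So $B-H_\Gamma$ has entries $O(1/n)$, and both matrices have absolute row sums at most a constant $b$.

Put $U=I-B/b$. For $\ell\le R$, the entries of $U^\ell$ and $(I-H_\Gamma/b)^\ell$ differ by at most $C^\ell/n\le n^{-1/2}$. Consequently

$$
(U^R)_{ii}\le(1-\eta/b)^R+n^{-1/2}.
$$

Suppose that $B\succ0$. Let $G=B^{-1}$, and let $\Pi$ project onto the eigenvalues of $B$ below $\eta/2$. Then $\Pi\preceq(1-\eta/2b)^{-R}U^R$. So both $(U^R)_{ii}$ and $\Pi_{ii}$ are $O(n^{-\alpha})$, for a constant $\alpha\in(0,1/4)$.

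Compare the identity $G=b^{-1}\sum_{\ell<R}U^\ell+GU^R$ with the same identity on the ball around $i$. This gives $G_{ii}=1+O(n^{-\alpha}\|G\|)$. For a kept pair it also gives $G_{ij}=O(n^{-\alpha}\|G\|)$. The vectors $\mu$ and $\mu'$ have norm $O(n^{-1/2})$, so the two-column matrix $\Phi=(f,f')$ satisfies

$$
\Phi^TG\Phi=I_2+O(n^{-\alpha}\|G\|),\qquad\|\Pi\Phi\|^2=O(n^{-\alpha}). \tag{S13}
$$

*A potential function.* Fix an integer $\nu\ge8/\alpha$, and stop the process if $\operatorname{tr}G^\nu>n^2$. Before stopping, $\|G\|\le n^{\alpha/4}$.

Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. As $2\times2$ matrices, $I_2+q_s\succ0$ and $-(q_s^{-1}+I_2)^{-1}=sJ$. By (S13), a kept step therefore preserves $B\succ0$. The Woodbury identity gives

$$
G_{\rm new}=G+G\Phi\big(sJ+O(n^{-\alpha}\|G\|)\big)\Phi^TG .
$$

Put $Z=1+f^TG^\nu f+f'^TG^\nu f'$, and expand $\operatorname{tr}G_{\rm new}^\nu$. A term containing the correction $l$ times is a bounded combination of products of $l$ entries of matrices $\Phi^TG^{a}\Phi$. Their exponents satisfy $a\ge2$ and $\sum(a-1)=\nu$.

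Suppose first that $l\ge2$, so that every $a\le\nu$. Split each entry according to $I-\Pi$ and $\Pi$. The first part is $O(1)$. The second is $O(Z)$, and by Hölder's inequality and (S13) it is also at most

$$
C\|G\|\,Z^{(a-1)/\nu}\,n^{-\alpha(1-(a-1)/\nu)} .
$$

A product of $l'\ge2$ second parts is thus $O(Z\|G\|^{l'}n^{-\alpha(l'-1)})=O(Z)$. So all terms with $l\ge2$ are $O(Z)$.

The terms with $l=1$ sum to $2\nu s\,f^TG^{\nu+1}f'+O(Z)$. Since $f$ and $f'$ are independent and centered, $f^TG^{\nu+1}f'$ has conditional mean zero. Removing the omitted pairs changes this mean by $O(n^{-1/2}\|G\|\,\mathbb EZ)$. Finally, $\mathbb EZ\le1+C\operatorname{tr}G^\nu/n$. Altogether,

$$
\mathbb E[\operatorname{tr}G_{\rm new}^\nu\mid\text{past}]\le(1+C/n)\operatorname{tr}G^\nu+C .
$$

Initially $\operatorname{tr}G^\nu=O(n)$ by (ii), and there are $O(n)$ steps. The stopped process therefore has final expectation $O(n)$. By Markov's inequality, it stops early with probability $O(1/n)$.

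With probability tending to one, the final $B$ is thus positive definite. It differs from $H+P$ by $O(\delta n)+o(n)$ increments (S12). In each of them, the absolute values of the entries sum to at most an absolute constant. Hence $\langle H+P,Y\rangle\ge-O(C_2\delta n)-o(n)$, uniformly in $Y$. Let $\delta\to0$. ∎

## The averaged form

Fix $K$ and $r$. Write $\chi'=\chi^{K,r}$, with edge weights $t'$, series $S'=S^{K,r}$ and pole $z_*$.

For a half-edge $e$, let $v(e)$ be its node and $\bar e$ its partner. If $v(e)$ is a hub, let every $\tau_l(e)$ be a special symbol. Otherwise put $\tau_0(e)=0$, and let $\tau_{l+1}(e)$ be the multiset of the values $\tau_l(\bar e')$ over the other half-edges $e'$ at $v(e)$.

Orient each edge by an independent fair coin, and define the following.

- The *shape* of $e$ is $(\tau_{r+1}(e),\tau_{r+1}(\bar e))$. It determines $\chi'$ at both ends.
- The *mark* of $e$ consists of the labels of its two ends and its orientation.
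- The *color* of $e$ is its shape together with its mark.
- The *type* of a node that is not a hub is the multiset of its colors.

There are finitely many types, and each one that can occur has a positive limiting frequency.

Any matching that pairs every half-edge with one of the reversed color reproduces all the $\tau_l$ with $l\le r+1$, by induction on $l$. It also has the same number of external edges. Given the colors, the matching is therefore uniform within each color, as Lemma 5 requires.

Delete the hubs and use the weights $s=zt'$. Put $a_i=k_i\sqrt{\chi_i'}$ and

$$
P=\frac1M\big[aa^T+\theta\,(\sigma a)(\sigma a)^T\big].
$$

**Lemma 6.** *Let $z_*<z<1$ and $\varepsilon z\ne z_*$. Suppose either that $\theta=1$, or that $\varepsilon z<z_*$ and $\theta>-1/S'(\varepsilon z)$. Then there is $c>0$ such that $\bar H+P\succeq cI$ with probability tending to one.*

*Proof.* On vectors that sum to zero over every type, $\bar H+P$ acts as the identity. On functions of the type, $\bar H$ converges to a self-adjoint operator $\bar H_z$ on a finite-dimensional space. It is given by

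$$
(\bar H_zy)_i=y_i-\sum_{e\text{ at }i}\xi_e,\qquad
\xi_e=\frac{s\,\bar y_{\bar e}-s^2\,\bar y_e}{1-s^2},\qquad
\bar y_e=\hat{\mathbb E}[y_{v(e)}\mid\text{color of }e].
$$

Note that $\xi_e=s(\bar y_{\bar e}-\xi_{\bar e})$. Suppose $\bar H_zy=b$, where $b$ is $0$, $a$ or $\sigma a$. Then

$$
y_i=b_i+\sum_{e\text{ at }i}\xi_e,\qquad \xi_e=z(\mathcal B\xi)_e+zt'_e\,b_{v(\bar e)}, \tag{S14}
$$

where

$$
(\mathcal B\xi)_e=t'_e\,\hat{\mathbb E}\Big[\sum_{e'\text{ at }v(\bar e),\ e'\ne\bar e}\xi_{e'}\ \Big|\ \text{color of }e\Big].
$$

In particular, $y\mapsto\xi$ embeds $\ker\bar H_z$ in $\ker(I-z\mathcal B)$.

On the tree, marks are independent of shapes. So $\mathcal B$ is the tensor product of an operator $\mathcal B_0$ on shapes and the transition matrix of the marks. The nonzero eigenvalues of that matrix are $1$ and $\varepsilon$. Both are simple, with eigenvectors that are respectively even and odd under $\sigma\to-\sigma$.

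Given the shapes at a node, its branches are independent, and each is conditioned only on its own $\tau_{r+1}$. Iterating the conditional expectation therefore gives the expectation along a path. Thus $\hat{\mathbb E}[\varphi\,\mathcal B_0^m\psi]=\mathbb E[\tilde\varphi\tilde\psi W_{m+2}]$, where the tildes denote multiplication by fixed positive functions of the two end shapes. Hence $\hat{\mathbb E}[\varphi(I-x\mathcal B_0)^{-1}\psi]$ has the form (S9) in the variable $x$.

Suppose that $\psi=x_0\mathcal B_0\psi\ne0$ with $0<x_0\le1$. The function just considered then equals $\hat{\mathbb E}[\varphi\psi]/(1-x/x_0)$. Taking $\varphi=\psi$ forces $x_0=z_*$. Comparing residues shows that $\hat{\mathbb E}[\varphi\psi]$, as a function of $\varphi$, is a multiple of $L_{\tilde\varphi}(z_*)$. So $\psi$ is unique up to a scalar.

Now increase $z$ from $0$, where $\bar H_0=I$. The even part of $\bar H_z$ can be singular only at $z=z_*$, and the odd part only at $\varepsilon z=z_*$. In each case the kernel has dimension at most one. So each part is positive definite before that point, and is invertible with at most one negative eigenvalue after it.

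Iterating (S14) for small $z$ and continuing analytically gives

$$
\langle a,\bar H_z^{-1}a\rangle=\langle k\rangle S'(z),\qquad
\langle\sigma a,\bar H_z^{-1}\sigma a\rangle=\langle k\rangle S'(\varepsilon z).
$$

Adding the limit of $P$ thus multiplies the determinant of the even part by $1+S'(z)$, and that of the odd part by $1+\theta S'(\varepsilon z)$.

By Lemma 2, $S'(z)<-1$. So the even part has exactly one negative eigenvalue. After the positive rank-one term is added, it has at most one negative eigenvalue and a positive determinant. It is therefore positive definite.

The same argument applies to the odd part when $\varepsilon z>z_*$ and $\theta=1$. When $\varepsilon z<z_*$, the odd part is already positive definite, and it stays so because $1+\theta S'(\varepsilon z)>0$. Convergence of the type frequencies completes the proof. ∎

## The detectability threshold

*Proof of part (a).* Choose $z<1$ close to one. By (S4), choose $K$ and $r$ so large that $\chi'/\chi$ lies in a compact subinterval of $(z^{1/2},z^{-1/2})$ off the hubs. Then $s=zt'\le\sqrt z\,t$ by (S2), so (S6) verifies assumption (i) of Lemma 5.

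We have $z>z_*$, because $z_*=O(k_*^{-1/2})$. A slight change of $z$ ensures $\varepsilon z\ne z_*$. Lemma 6 then verifies assumption (ii) with $\theta=1$.

If $\varepsilon<\varepsilon_c$, termwise comparison bounds the series $S'(\varepsilon z)$ by $2S(\varepsilon)<\infty$, so $\varepsilon z<z_*$. In that case we may also take $\theta=-1/(4S(\varepsilon))$, which does not depend on $z$, $K$ or $r$.

Let $X$ be feasible, and apply Lemma 5 to $Y_{ij}=X_{ij}/\sqrt{\chi_i'\chi_j'}$ off the hubs. Let $M_K$ be the total degree of the hubs. The identities $t/(1-t^2)=\sqrt{\chi_i\chi_j}$ and $t^2/(1-t^2)=\chi_ig_{ji}$ give, uniformly in $X$,

$$
\langle H,Y\rangle=\sum_iD_i-\langle A,X\rangle+O\big((1-z)M+M_K\big),
$$

$$
\langle P,Y\rangle=\frac{k^TXk}M+\theta M\,\Omega(X)+O\big((1+|\theta|)M_K\big).
$$

Because $\langle k\rangle<\infty$, the choice of $z$ and $K$ makes both errors smaller than any prescribed multiple of $n$. We conclude that, in probability and uniformly over feasible $X$,

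$$
\frac1n\langle Q,X\rangle\le\mathbb ED_o+\theta\,\langle k\rangle\,\Omega(X)+o(1). \tag{S15}
$$

If $\varepsilon<\varepsilon_c$, use (S15) with the negative $\theta$. Since $\Omega\ge0$, Lemma 3 gives $V_n\to\mathbb ED_o$, and every near-optimal sequence has $\Omega\to0$.

If $\varepsilon>\varepsilon_c$, Lemmas 3 and 4 give $V_n\ge\mathbb ED_o+\delta'$ for some $\delta'>0$, with probability tending to one. Then (S15) with $\theta=1$ forces $\Omega\ge\delta'/(2\langle k\rangle)$ for every near-optimal sequence, again with probability tending to one. ∎
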